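# Minimum Number of Continuous Measurements for Learning a Vector in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector in $[0,1]^m$ can be learned to any accuracy from logarithmically many continuous measurements chosen one after another, whereas $m$ measurements are needed if all are chosen in advance. In this paper, we study the regime between these extremes, where the measurements are taken in $r$ rounds. For every $m$ and every $r\ge2$, we determine the minimum number $N_r(m)$ of measurements up to an additive error of two. In particular, $N_r(m)=r(2m)^{1/r}+O(r)$, and $\lceil\sqrt{8m}\rceil-4\le N_2(m)\le\lceil\sqrt{8m}\rceil-2$. The direct Borsuk–Ulam argument misses the factor $2$ in front of $m$. We obtain this factor by forcing a self-intersection of the last measurement map, using periodic cycles in a generic direction and the van Kampen–Flores Theorem. In addition, for odd $k$, we determine up to one the number of autoencoders with latent dimension $k$ that are needed to reconstruct the cube jointly.

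## 1 Introduction

A basic question of learning theory is how many real-valued queries are needed to identify an unknown object to a prescribed accuracy. If the queries are arbitrary functions, one is enough. The usual way to exclude this degenerate answer is to require continuity, which leads to the theory of manifold widths (DeVore et al., 1989). This model covers every encoder computed by a neural network with continuous activation functions.

For a vector with $m$ coordinates, the Borsuk–Ulam Theorem shows that $m$ non-adaptive continuous measurements are necessary. Krieg et al. (2024) discovered that $\lceil\log_2m\rceil+1$ measurements suffice when each may depend on the earlier answers. Their learner uses a separate round for every measurement.

### 1.1 Why the Number of Rounds is Important

Measurements in the same round can be taken in parallel, while a new round has to wait for the previous one. The number of rounds is therefore a resource in its own right. It has been studied, for example, in sparse recovery (Indyk et al., 2011; Kamath and Price, 2019) and in bandit problems (Perchet et al., 2016).

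For continuous measurements, rounds also have an architectural meaning. The choice of the next batch is the only discontinuous step in collecting the information. A learner with two rounds is thus an encoder with one hard routing decision, and a learner with $r$ rounds has $r-1$ levels of routing. The function $N_r(m)$ describes how much compression each level provides.

### 1.2 Our Contributions

Our bounds are expressed through the elementary quantity

$$
B_r(m):=\min\Big\{k_1+\dots+k_r\ \Big|\ k_j\in\mathbb Z_{\ge0},\ \Big\lceil \frac{k_r}{2}\Big\rceil\prod_{j<r}(k_j+1)\ge m\Big\}. \tag{1}
$$

Table 1 compares them with earlier results. There are three main contributions.

- We prove $B_r(m)-2\le N_r(m)\le B_r(m)$ for all $m\ge1$ and $r\ge2$ (Theorem 17). The lower bound allows the batch sizes to depend on earlier answers.
- For prescribed batch sizes, let $q=\prod_{j<r}(k_j+1)$ and $k=k_r$. We show that learning is possible if $m\le q\lceil k/2\rceil$ (Theorem 7), and impossible if $m>(q-1)(\lfloor k/2\rfloor+1)+k$ (Theorem 16).
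- We show that when several autoencoders share the task of reconstructing a cube, each one except the widest accounts for only about half of its latent dimension (Corollary 18).

**Table 1.** Continuous measurements needed to learn a vector in $[0,1]^m$ to arbitrary accuracy.

| Reference | Rounds | Upper/lower bounds |
|---|---|---|
| Borsuk–Ulam; DeVore et al. (1989) | $1$ | exactly $m$ |
| Krieg et al. (2024) | unrestricted | at most $\lceil\log_2m\rceil+1$ |
| Ullrich (2026) | unrestricted | order $\log m$ is necessary |
| **Ours** (Theorem 17) | $2$ | $\lceil\sqrt{8m}\rceil-4\le N_2(m)\le\lceil\sqrt{8m}\rceil-2$ |
| **Ours** (Theorem 17) | any $r\ge2$ | $B_r(m)-2\le N_r(m)\le B_r(m)$ |

### 1.3 Related Work

Krieg et al. (2024) introduced the problem and asked for lower bounds; see also the survey of Krieg and Ullrich (2026). Ullrich (2026) proved a Borsuk–Ulam theorem for adaptive measurements, which shows that the logarithmic order is optimal. Krieg et al. (2025) studied noisy measurements. To our knowledge, the sharp dependence on the number of rounds was not known.

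The closest geometric work concerns the Urysohn width of fibers (Gromov, 1988; Balitskiy and Berdnikov, 2020). Our Lemma 4 is a version of their covering argument. Our upper bound combines the local join decomposition of Balitskiy and Berdnikov with the color search of Krieg et al. (2024). It also uses a device for transmitting one extra coordinate, which the latter authors attribute to Dolbeault.

The main difficulty is the lower bound. Urysohn width concerns maps to arbitrary complexes, while a measurement takes values in Euclidean space. A complex of dimension $p$ may need $2p+1$ coordinates, and we must show that this doubling is unavoidable even for a flat cube. Our proof uses three known tools: the Lusternik–Schnirelmann cup product argument, filter-regular sequences (Nagel and Schenzel, 1994), and the homological van Kampen–Flores Theorem (Goaoc et al., 2017).

### 1.4 Notations

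- **Cube and Torus**: $I^m=[0,1]^m$ carries the Euclidean norm, and $T^d=\mathbb R^d/\mathbb Z^d$ carries the flat metric. A homomorphism $\pi:\mathbb Z^d\to\mathbb Z^s$ also denotes the induced maps $\mathbb R^d\to\mathbb R^s$ and $T^d\to T^s$.
- **Half Dimension**: $\ell(k):=\lfloor k/2\rfloor+1$. Thus $k+1\le2\ell(k)$.
- **Coefficients**: Chains, homology and cohomology have coefficients in $\mathbb F=\mathbb Z/2$. Cohomology with compact supports is written $H_c^*$. The augmentation of a $0$-chain is the sum of its coefficients.
- **Powers of Two**: $Q$ and $Q'$ always denote elements of $\{1,2,4,\dots\}$.
- **Induced Cover**: For $g:W\to T^s$, we set $\widetilde W=\{(x,v)\in W\times\mathbb R^s\mid g(x)=v \bmod \mathbb Z^s\}$ and $\tilde g(x,v)=v$. Every subgroup $\Lambda\subset\mathbb Z^s$ gives a map $\widetilde W/\Lambda\to\mathbb R^s/\Lambda$.

## 2 Preliminary

In this section, we define the learning model and convert a learner into an open cover of a torus.

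### 2.1 Preliminary of Adaptive Learners

**Definition 1 (Learner with $r$ Rounds).** The unknown is a vector $x\in I^m$. In round $j=1,\dots,r$, the learner chooses an integer $k_j\ge0$ and a continuous map $\lambda_j:I^m\to\mathbb R^{k_j}$, and receives $y_j=\lambda_j(x)$. Both choices are arbitrary functions of $y_1,\dots,y_{j-1}$. The output $\hat x$ is an arbitrary function of the transcript $(y_1,\dots,y_r)$. The *error* is $\sup_x\|x-\hat x\|$, and the *cost* is $\sup_x(k_1+\dots+k_r)$.

If the batch sizes are fixed in advance and $k_r\ge1$, we call $(k_1,\dots,k_r)$ the *schedule* of the learner.

**Definition 2 (Minimum Number of Measurements).** $N_r(m)$ is the least $N$ such that, for every $\varepsilon>0$, some learner with $r$ rounds has cost at most $N$ and error at most $\varepsilon$.

### 2.2 Properties of Measurement Maps

For $m\ge2$, put $d=m-1$ and fix an embedding $\iota:T^d\to I^m$. Such an embedding exists by induction: if $T^d\times\mathbb R$ embeds in $\mathbb R^{d+1}$, then $T^d\times\mathbb R^2$ embeds in $\mathbb R^{d+2}$ and contains a copy of $T^{d+1}\times\mathbb R$.

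Two points of $T^d$ are called *far* if their distance is at least $1/10$. By compactness, there is $\varepsilon_m>0$ such that $\|\iota x-\iota x'\|>2\varepsilon_m$ for all far pairs. We restrict all measurements to $T^d$ through $\iota$. A learner with error at most $\varepsilon_m$ then gives different transcripts to far points.

**Definition 3 (Encodable Set).** For $k\ge1$, an open set $O\subset T^d$ is *$k$-encodable* if some continuous map $\varphi:O\to\mathbb R^k$ satisfies $\varphi(x)\ne\varphi(x')$ for all far $x,x'\in O$.

Open subsets of $k$-encodable sets are $k$-encodable. So are finite disjoint unions, since the encoders can be made to take values in disjoint open balls.

**Lemma 4 (Gluing along Fibers).** *Let $\mathcal P$ be a class of open subsets of $T^d$ that is closed under taking open subsets and finite disjoint unions. Let $A\subset T^d$ be compact and $\lambda:T^d\to\mathbb R^k$ continuous. If every set $A\cap\lambda^{-1}(y)$ is covered by $q$ members of $\mathcal P$, then $A$ is covered by $(k+1)q$ members of $\mathcal P$.*

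**Proof.** For $y\in\lambda(A)$, let $O_{y,1},\dots,O_{y,q}$ cover $A\cap\lambda^{-1}(y)$. By compactness, they also cover $A\cap\lambda^{-1}(V_y)$ for some open neighborhood $V_y$ of $y$.

The cover $\{V_y\}$ of $\lambda(A)$ has a finite open refinement that splits into $k+1$ families $\mathcal V_0,\dots,\mathcal V_k$, each consisting of pairwise disjoint sets. One may take the open vertex stars in the barycentric subdivision of a fine triangulation, grouped by the dimension of the face that the vertex represents. For each member $V$, choose $y(V)$ with $V\subset V_{y(V)}$. The sets

$$
\bigcup_{V\in\mathcal V_c}\big(\lambda^{-1}(V)\cap O_{y(V),i}\big),\qquad 0\le c\le k,\quad 1\le i\le q,
$$

belong to $\mathcal P$ and cover $A$. ∎

**Lemma 5 (Cover Produced by a Learner).** *Suppose that a learner with schedule $(k_1,\dots,k_r)$ gives different transcripts to all far pairs in a compact set $A\subset T^d$. Then $A$ is covered by $\prod_{j<r}(k_j+1)$ open sets that are $k_r$-encodable.*

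**Proof.** Let $r=1$. The far pairs $(x,x')$ with $\lambda_1(x)=\lambda_1(x')$ form a compact set disjoint from $A\times A$. This set is disjoint from $O\times O$ for some open $O\supset A$, and $O$ is $k_1$-encodable.

For $r>1$, apply the induction hypothesis to the remaining rounds on each compact set $A\cap\lambda_1^{-1}(y)$, and then apply Lemma 4. ∎

The same argument works on a sphere $S^{m-1}\subset I^m$, with antipodal pairs in place of far pairs. It gives $q=\prod_{j<r}(k_j+1)$ encoders $\varphi_i$. For a subordinate partition of unity $(\rho_i)$, the map $(\rho_i,\rho_i\varphi_i)_{i\le q}$ separates antipodes and takes values in an affine space of dimension $q(k_r+1)-1$. Hence the Borsuk–Ulam Theorem gives

$$
m<\prod_{j\le r}(k_j+1). \tag{2}
$$

For large $q$ and $k_r$, the right side of (2) turns out to be about twice the true threshold.

## 3 Minimum Number of Measurements for Learning in Rounds

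In Subsection 3.1, we construct learners whenever $m\le q\lceil k/2\rceil$. In Subsection 3.2, we introduce a homological notion of dimension for subsets of a torus, and prove that adding a $k$-encodable set increases a dimension bound by only $\ell(k)$. In Subsection 3.3, we derive the lower bounds.

### 3.1 A Learner for a Prescribed Schedule

We first recall a standard general position fact.

**Lemma 6 (Embedding of a Cylinder).** *If $K$ is a finite simplicial complex of dimension at most $p-1$, then $K\times[0,1]$ embeds in $\mathbb R^{2p-1}$.*

**Proof.** Place the vertices on the moment curve $(\tau,\tau^2,\dots,\tau^{2p-1})$ and extend linearly to a map $e$. Any $2p$ vertices are affinely independent, so $e$ is injective. After the last coordinate is deleted, any $2p-1$ vertices remain affinely independent. The shortened map is therefore injective on the union of any two simplices with a common vertex.

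Choose $\delta>0$ smaller than the distance between the images of any two disjoint simplices, and map $(z,t)$ to $e(z)+(0,\dots,0,\delta t)$. If $(z,t)$ and $(z',t')$ have the same image, then the smallest simplices containing $z$ and $z'$ share a vertex. It follows that $z=z'$, and then $t=t'$. ∎

**Theorem 7 (Sufficient Condition for Learning).** *Let $q=\prod_{j<r}(k_j+1)$ and $p=\lceil k_r/2\rceil$. If $m\le qp$, then for every $\varepsilon>0$ there is a learner with schedule $(k_1,\dots,k_r)$ and error at most $\varepsilon$.*

**Proof.** Write $x=(z,t)\in I^{m-1}\times[0,1]$. Take the barycentric subdivision of a triangulation of $I^{m-1}$ with mesh at most $\varepsilon$. Color each vertex by the dimension of the face that it represents. There are $m$ colors, and the vertices of any simplex have different colors.

Divide the colors into $q$ groups of size at most $p$, allowing empty groups. Let $K_i$ be the subcomplex spanned by the vertices of group $i$, so that $\dim K_i\le p-1$. Let $\mu_i(z)$ be the sum of the barycentric coordinates of $z$ at these vertices. The functions $\mu_i$ are continuous and sum to $1$. Where $\mu_i(z)>0$, normalizing these coordinates defines a point $\rho_i(z)\in K_i$. It depends continuously on $z$ and lies within $\varepsilon$ of $z$.

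The first $r-1$ rounds find an index $i$ with $\mu_i(z)\ge1/q$. The learner maintains a set $J$ of indices whose total weight $\sum_{i\in J}\mu_i(z)$ is known and at least $|J|/q$. Initially $J=\{1,\dots,q\}$. In round $j$, it divides $J$ into $k_j+1$ equal parts and measures the weights of $k_j$ of them. The remaining weight follows by subtraction, and the learner keeps a heaviest part. After round $r-1$, a single index $i$ remains.

On the compact set $\{\mu_i\ge1/q\}\times[0,1]$, compose $(z,t)\mapsto(\rho_i(z),t)$ with the embedding of Lemma 6. Since $2p-1\le k_r$, the Tietze Extension Theorem extends this to a continuous map $\lambda_r:I^m\to\mathbb R^{k_r}$. Its value determines $\hat x=(\rho_i(z),t)$, and $\|x-\hat x\|\le\varepsilon$. ∎

### 3.2 Dimension Growth under Unions of Encodable Sets

A $k$-encodable set can contain a $k$-dimensional sheet, so its dimension need not be close to $k/2$. Nevertheless, adding it to a set of at least comparable dimension gains only about $k/2$ dimensions. A larger gain would force it to contain $\ell(k)$-dimensional cycles in every rational direction. We show that a cycle in one generic direction already forces a self-intersection of the encoder.

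**Definition 8 (Essential Map and Thin Set).** A map $g:W\to T^s$ is *essential* if

$$
H_s(\widetilde W/Q\mathbb Z^s)\longrightarrow H_s(\mathbb R^s/Q\mathbb Z^s)
$$

is nonzero for some $Q$. For $s\ge1$, an open set $O\subset T^d$ is *$s$-thin* if $\pi|_O:O\to T^s$ is inessential for every surjective homomorphism $\pi:\mathbb Z^d\to\mathbb Z^s$.

Since the coefficients form a field, $g$ is inessential exactly when the top cohomology class of $\mathbb R^s/Q\mathbb Z^s$ pulls back to zero for every $Q$. Restrictions of inessential maps are inessential. The class of $s$-thin sets is closed under open subsets and finite disjoint unions. Coordinate projections are essential on the whole torus, so

$$
T^d\text{ is }s\text{-thin only if }s\ge d+1. \tag{3}
$$

**Lemma 9 (Straightening of an Encoder).** *Let $U\subset T^d$ be compact, and let $\varphi:U\to\mathbb R^k$ be continuous and separate far points. There is a continuous $h:U\to\mathbb R^d$ such that $\varphi(x)=\varphi(x')$ implies $x+h(x)=x'+h(x')$ in $T^d$.*

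**Proof.** By compactness, $\varphi(U)$ has a finite cover by nonempty relatively open sets $V_j$ with $\operatorname{diam}\varphi^{-1}(V_j)<1/10$. Choose a subordinate partition of unity $(\rho_j)$ and points $x_j\in\varphi^{-1}(V_j)$. For points at distance less than $1/10$, let $v(x,x')\in\mathbb R^d$ be the shortest vector from $x$ to $x'$. Set

$$
h(x)=\sum_j\rho_j(\varphi(x))\,v(x,x_j).
$$

Suppose that $\varphi(x)=\varphi(x')\in V_j$. Then $v(x,x_j)-v(x',x_j)-v(x,x')$ is an integer vector of length less than $1$, so it is zero. Hence $h(x)-h(x')=v(x,x')$. ∎

**Lemma 10 (Basic Properties of Thin Sets).**

1. *If $O$ is $a$-thin and $O'$ is $b$-thin, then $O\cup O'$ is $(a+b)$-thin. In particular, an $a$-thin set is $s$-thin for every $s\ge a$.*
2. *Every $k$-encodable set is $k$-thin.*

**Proof.** (1) Write a surjection onto $\mathbb Z^{a+b}$ as a pair of surjections onto $\mathbb Z^a$ and $\mathbb Z^b$. The top class of $\mathbb R^{a+b}/Q\mathbb Z^{a+b}$ is the product of the top classes of the two factors. After pullback, the first vanishes over $O$ and the second over $O'$. Since these sets are open, the product vanishes over their union. The last assertion is the case $O'=\emptyset$.

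(2) Fix $\pi:\mathbb Z^d\to\mathbb Z^k$. Cycles have compact support, so it suffices to show that $\pi|_U$ is inessential for each compact subset $U$ of the given set. By Lemma 9, $x+h(x)=\theta(\varphi(x))$ for a map $\theta:\varphi(U)\to T^d$. This map is continuous because $U$ is compact. Since $T^d$ is a Euclidean neighborhood retract, $\theta$ extends to an open set $Y\subset\mathbb R^k$.

The map $\widetilde U/Q\mathbb Z^k\to\mathbb R^k/Q\mathbb Z^k$ is homotopic to $(x,v)\mapsto v+\pi h(x)$. The latter factors through the finite cover of $Y$ induced by $\pi\theta$. This cover is a $k$-manifold without compact components, so its $k$-th homology is zero. ∎

Lemma 10 charges $k$ dimensions for each encodable set. To reduce the charge to $\ell(k)$, we need two more notions.

**Definition 11 (Carried Direction and Lifted Skeleton).** Let $U$ be a finite simplicial complex and $g:U\to T^s$ a continuous map.

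1. $U$ *carries* a subgroup $L\subset\mathbb Z^s$ of rank $\ell$ if $H_\ell(\widetilde U/QL)\to H_\ell(\mathbb R^s/QL)$ is nonzero for some $Q$.
2. Let $E$ be the simplicial chain complex of a fixed $\mathbb Z^s$-periodic triangulation of $\mathbb R^s$. The *$\ell$-skeleton lifts* to $\widetilde U$ if, for some $Q$, there is a $Q\mathbb Z^s$-equivariant chain map $E_{\le\ell}\to C_*(\widetilde U)$ that preserves the augmentation.

The next three statements form the core of the lower bound.

**Lemma 12 (Extraction of a Periodic Cycle).** *Let a finite simplicial complex $W$ be the union of two subcomplexes $W_0$ and $U$. Suppose that $g=(g',g''):W\to T^\ell\times T^a$ is essential and that $g''|_{W_0}$ is inessential. Then $U$ carries $\mathbb Z^\ell\times\{0\}$.*

**Proof.** See Appendix B.1. ∎

**Theorem 13 (A Generic Direction Detects the Skeleton).** *Let $U$ be a finite simplicial complex, let $g:U\to T^s$ be continuous, and let $1\le\ell\le s$. There is a direct summand $L\subset\mathbb Z^s$ of rank $\ell$ such that, if $U$ carries $L$, then the $\ell$-skeleton lifts to $\widetilde U$.*

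**Proof.** See Appendix B.2. ∎

**Lemma 14 (Forced Self-intersection).** *Let $U$ be a finite polyhedron contained in a $k$-encodable subset of $T^d$, and let $g=\pi|_U$ for a homomorphism $\pi:\mathbb Z^d\to\mathbb Z^s$. If $k+1\le2\ell$ and $s\ge2\ell+1$, then the $\ell$-skeleton does not lift to $\widetilde U$.*

**Proof.** Let $\varphi$ be the encoder and $h$ the map of Lemma 9. Choose a linear function $\xi:\mathbb R^s\to\mathbb R$ that is injective on $\mathbb Z^s$, and define

$$
\Phi:\widetilde U\to\mathbb R^{k+1}\subset\mathbb R^{2\ell},\qquad \Phi(x,v)=\big(\varphi(x),\ \xi(v+\pi h(x))\big).
$$

Suppose that $\Phi(x,v)=\Phi(x',v')$. By Lemma 9, the vectors $v+\pi h(x)$ and $v'+\pi h(x')$ differ by an element of $\mathbb Z^s$. By the choice of $\xi$, they are equal. With $C=2\max_U\|\pi h\|$, we obtain

$$
\Phi(x,v)=\Phi(x',v')\ \Longrightarrow\ \|v-v'\|\le C. \tag{4}
$$

Assume that a lift $\chi:E_{\le\ell}\to C_*(\widetilde U)$ exists. It is equivariant, and there are finitely many orbits of simplices. Hence there is $D$ such that $\tilde g(\operatorname{supp}\chi(\sigma))$ lies within distance $D$ of $\sigma$ for every simplex $\sigma$ of dimension at most $\ell$.

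Let $\Sigma$ be the $\ell$-skeleton of the $(2\ell+2)$-simplex. Since $s\ge2\ell+1$, it embeds linearly in $\mathbb R^s$. Enlarge the embedding by a sufficiently large factor, subdivide, and take a simplicial approximation. This gives an augmentation-preserving chain map $\beta:C_*(\Sigma)\to E_{\le\ell}$ under which disjoint faces have supports at distance greater than $2D+C$.

Regard simplicial chains of $\widetilde U$ as singular chains by ordering the vertices. Then $\Phi_\#\chi\beta$ is an augmentation-preserving chain map from $\Sigma$ to $\mathbb R^{2\ell}$. By (4), it sends disjoint faces to chains with disjoint supports. This contradicts the van Kampen–Flores Theorem in the form (F1) of Appendix A. ∎

**Theorem 15 (Growth by Half the Dimension).** *Let $a\ge k\ge1$. If $O_0\subset T^d$ is $a$-thin and $O\subset T^d$ is $k$-encodable, then $O_0\cup O$ is $(a+\ell(k))$-thin.*

**Proof.** Put $\ell=\ell(k)$ and $s=a+\ell$.

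Case 1: $k\le2$. Here $\ell=k$, and Lemma 10 gives the result.

Case 2: $k\ge3$. Here $k\ge\ell+1$, so $s\ge2\ell+1$. Suppose that a surjection $\pi:\mathbb Z^d\to\mathbb Z^s$ is essential on $O_0\cup O$. A cycle witnessing this lies over a compact subset of $O_0\cup O$. Triangulate $T^d$ so finely that every simplex meeting this subset lies in $O_0$ or in $O$. Let $W_0$ and $U$ be the unions of the closed simplices contained in $O_0$ and in $O$, respectively. Then $\pi$ is essential on $W=W_0\cup U$.

Apply Theorem 13 to $\pi|_U$, and choose a basis of $\mathbb Z^s$ in which the resulting summand is $L=\mathbb Z^\ell\times\{0\}$. The last $a$ coordinates of $\pi$ form a surjection onto $\mathbb Z^a$. It is inessential on $W_0$ because $O_0$ is $a$-thin. By Lemma 12, $U$ carries $L$. By the choice of $L$, the $\ell$-skeleton lifts to $\widetilde U$, which contradicts Lemma 14. ∎

### 3.3 Lower Bounds for Learners and Autoencoders

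**Theorem 16 (Necessary Condition for Learning).** *Let $m\ge2$, $q=\prod_{j<r}(k_j+1)$ and $k=k_r$. If a learner with schedule $(k_1,\dots,k_r)$ has error at most $\varepsilon_m$, then*

$$
m\le(q-1)\big(\lfloor k/2\rfloor+1\big)+k.
$$

**Proof.** By Lemma 5, $T^{m-1}$ is a union of $q$ sets that are $k$-encodable. The first is $k$-thin by Lemma 10. Adding the others one at a time and using Theorem 15, we find that $T^{m-1}$ is $(k+(q-1)\ell(k))$-thin. Now apply (3). ∎

When $k_r=1$, the conditions of Theorems 7 and 16 coincide. In general, two extra measurements close the gap, even for learners without a fixed schedule.

**Theorem 17 (Minimum Number of Measurements in $r$ Rounds).** *For all $m\ge1$ and $r\ge2$,*

$$
B_r(m)-2\le N_r(m)\le B_r(m).
$$

*Consequently,*

$$
r(2m)^{1/r}-r-2\le N_r(m)\le r(2m)^{1/r}+1,
$$

*and $\lceil\sqrt{8m}\rceil-4\le N_2(m)\le\lceil\sqrt{8m}\rceil-2$.*

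**Proof.** The upper bound is Theorem 7. Since $B_r(1)=1$, we may assume $m\ge2$ for the lower bound.

Take a learner with cost at most $N=N_r(m)$ and error at most $\varepsilon_m$. A batch that exhausts the budget can be postponed to round $r$, and the last batch can be padded with constant measurements. We may therefore assume that every run uses exactly $N$ measurements, at least one of them in round $r$.

For $j\ge2$ and $b\ge1$, let $D_j(b)$ be the maximum of

$$
\big(k_{j-1}\ell(k_j)+k_j\big)\prod_{i\le j-2}(k_i+1)
$$

over all schedules $(k_1,\dots,k_j)$ with sum $b$. Consider a partial transcript after which $j$ rounds and $b$ measurements remain. Let $A\subset T^{m-1}$ be the compact set of inputs consistent with it. We claim that $A$ has a $D_j(b)$-thin neighborhood. Let $k'\le b-1$ be the size of the next batch.

If $j=2$, the remaining schedule is $(k',b-k')$. By Lemma 5, $A$ is covered by $k'+1$ sets that are $(b-k')$-encodable. Lemma 10 and Theorem 15 give the claim.

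If $j>2$, every fiber of the next measurement in $A$ has a $D_{j-1}(b-k')$-thin neighborhood by induction. Lemma 4, applied to the class of such thin sets, covers $A$ by $k'+1$ of them. Since $(k'+1)D_{j-1}(b-k')\le D_j(b)$, Lemma 10 gives the claim.

For the empty transcript, the claim and (3) yield $m\le D_r(N)$. Since $k_r\le2\ell(k_r)$ and $\ell(k_r)=\lceil(k_r+1)/2\rceil$, some schedule with sum $N$ satisfies

$$
m\le\Big\lceil\frac{k_r+1}{2}\Big\rceil\,(k_{r-1}+2)\prod_{i\le r-2}(k_i+1).
$$

Increasing $k_{r-1}$ and $k_r$ by one makes this schedule admissible in (1). Hence $B_r(m)\le N+2$.

It remains to estimate $B_r(m)$. Put $\tau=(2m)^{1/r}$. Every schedule admissible in (1) satisfies $\prod_{j\le r}(k_j+1)\ge2m$, so the inequality of arithmetic and geometric means gives $B_r(m)\ge r\tau-r$. The choice $k_j=\lceil\tau\rceil-1$ for $j<r$ and $k_r=\lceil\tau\rceil$ gives $B_r(m)\le r\tau+1$.

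For $r=2$, we may take $k_2$ odd. Thus $B_2(m)+2$ is the least sum $S=a+b$ of positive integers with $b$ even and $ab\ge2m$. For given $S\ge3$, the largest such product is $\lfloor S^2/4\rfloor$ rounded down to an even number. It is at least $2m$ exactly when $S^2\ge8m$. Therefore $B_2(m)=\lceil\sqrt{8m}\rceil-2$. ∎

Theorem 15 also applies to autoencoders with several charts, such as those of Schonsheck et al. (2019). No assumption on the routing rule is needed.

**Corollary 18 (Number of Autoencoders for the Cube).** *Let $m\ge2$ and $k_1\ge\dots\ge k_q\ge1$. Suppose that continuous maps $\varphi_i:I^m\to\mathbb R^{k_i}$ and $\psi_i:\mathbb R^{k_i}\to\mathbb R^m$ satisfy $\min_i\|\psi_i(\varphi_i(x))-x\|<\varepsilon_m$ for all $x\in I^m$. Then*

$$
m\le k_1+\sum_{i=2}^q\big(\lfloor k_i/2\rfloor+1\big).
$$

*For a common odd latent dimension $k$, the least $q$ that allows arbitrary accuracy is $\lceil 2m/(k+1)\rceil$ or $\lceil 2m/(k+1)\rceil-1$.*

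**Proof.** The points of $T^{m-1}$ at which the $i$-th autoencoder has error less than $\varepsilon_m$ form a $k_i$-encodable open set. These sets cover the torus, so Lemma 10, Theorem 15 and (3) give the inequality. For a common odd $k$, it implies $m<(q+1)(k+1)/2$.

Conversely, suppose that $m\le q(k+1)/2$. Use as encoders the $q$ last-round maps from the proof of Theorem 7. As decoders, use continuous extensions of the inverses of the embeddings of Lemma 6. ∎

## 4 Discussion

For a fixed number $r\ge2$ of rounds, the cost of learning is asymptotic to $r(2m)^{1/r}$. The early rounds locate a region of the cube, and the last round transmits about half as many dimensions as it has measurements. Our lower bound shows that, for these $r$, the flatness of the cube saves at most two measurements over this general position strategy.

Several questions remain open. We do not know which of the three possible values $N_r(m)$ takes in general. For a prescribed schedule with small even $k_r$, our two thresholds for $m$ still differ by a constant factor. We have also not estimated $\varepsilon_m$, so the results concern arbitrarily accurate learning from exact measurements. It would be interesting to determine the trade-off at a fixed accuracy, or in the presence of noise.

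## Appendix A. Supplements

We use the following known results.

**(F1) Homological van Kampen–Flores Theorem** (Goaoc et al., 2017). Let $\Sigma$ be the $\ell$-skeleton of the $(2\ell+2)$-simplex. Consider a chain map over $\mathbb F$ from the simplicial chains of $\Sigma$ to the singular chains of $\mathbb R^{2\ell}$ that sends each vertex to an odd number of points. Then the images of some two disjoint faces have intersecting supports.

**(F2) Summation over Fibers.** For a covering $Z'\to Z$ of locally finite complexes, summing finitely supported cochains over the fibers gives a map $H_c^*(Z')\to H_c^*(Z)$. It is compatible with pulling back the covering along a proper map. For a covering of connected $s$-manifolds, it sends the generator of $H_c^s$ to the generator.

**(F3) Krull Intersection Theorem.** Let $B$ be a finitely generated module over a commutative Noetherian ring, and let $\mathfrak m$ be an ideal. Every element of $\bigcap_n\mathfrak m^nB$ is annihilated by $1-f$ for some $f\in\mathfrak m$.

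**(F4) Duality for Lattices** (Brown, 1982). For $\Lambda\cong\mathbb Z^\ell$ and a bounded complex $M$ of $\mathbb F[\Lambda]$-modules, there is an isomorphism $\mathbf H_\ell(\Lambda;M)\cong\mathbf H^0(\Lambda;M)$ that is natural in $M$. This is the self-duality of the Koszul resolution. The group $\mathbf H^0(\Lambda;M)$ consists of the homotopy classes of equivariant chain maps from any free resolution of $\mathbb F$ to $M$.

**(F5) Local Cohomology** (Brodmann and Sharp, 2013). For an ideal $J$ of a commutative Noetherian ring $R$ and a bounded complex $K$, write $\mathbf H_J^*(K)=\varinjlim_n\operatorname{Ext}_R^*(R/J^n,K)$. The powers of $J$ may be replaced by any cofinal family of ideals, and the construction commutes with localization. Moreover:

1. If $J=(f_1,\dots,f_\ell)$ and each $f_i$ acts injectively on $A/(f_1,\dots,f_{i-1})A$ for a module $A$, then $H_J^i(A)=0$ for $i<\ell$.
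2. If every element of a module $A$ is annihilated by a power of $\mathfrak m$, then $H_{\mathfrak m}^i(A)=0$ for $i>0$.
3. For $J\subset\mathfrak m$, there is a composite functor spectral sequence $H_{\mathfrak m}^i(\mathbf H_J^j(K))\Rightarrow\mathbf H_{\mathfrak m}^{i+j}(K)$. Its edge map is the natural map $\mathbf H_{\mathfrak m}^j(K)\to\mathbf H_J^j(K)$.

## Appendix B. Proofs

For a lattice $\Gamma$, the group ring $R=\mathbb F[\Gamma]$ is a Laurent polynomial ring, and hence Noetherian. We write its monomials as $t^\gamma$. For a subgroup $\Lambda\subset\Gamma$, let $I_\Lambda$ be the ideal generated by the elements $t^\gamma-1$ with $\gamma\in\Lambda$. The ideal $\mathfrak m=I_\Gamma$ is maximal. In characteristic two,

$$
t^{Q\gamma}-1=(t^\gamma-1)^Q. \tag{5}
$$

Therefore $I_{Q\Lambda}\subset I_\Lambda^Q$, and the ideals $I_{Q\Lambda}$ are cofinal with the powers of $I_\Lambda$.

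### B.1 Proof of Lemma 12

**Step 1: Vanishing with compact supports.** Let $\widehat W_0$ be the $\mathbb Z^a$-cover of $W_0$ induced by $g''$. The map $\widehat W_0\to\mathbb R^a$ is proper. Let $c\in H_c^a(\widehat W_0)$ be the pullback of the generator of $H_c^a(\mathbb R^a)$. We show that $c=0$.

Take $\Gamma=\mathbb Z^a$. The finitely supported simplicial cochains $C_c^*(\widehat W_0)$ form a complex of finitely generated free $R$-modules. We regard $c$ as an element of

$$
B=C_c^a(\widehat W_0)/\delta C_c^{a-1}(\widehat W_0).
$$

Translations fix the generator of $H_c^a(\mathbb R^a)$, so $\mathfrak mc=0$.

Summation over fibers identifies $B/I_{Q\Gamma}B$ with the $a$-cochains of $\widehat W_0/Q\Gamma$ modulo coboundaries. By (F2), the image of $c$ is the pullback of the top class of $\mathbb R^a/Q\Gamma$. This is zero because $g''|_{W_0}$ is inessential. Hence $c\in I_{Q\Gamma}B\subset\mathfrak m^QB$ for every $Q$. By (F3), $(1-f)c=0$ for some $f\in\mathfrak m$. Since $fc=0$, we obtain $c=0$.

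**Step 2: A cup product.** Put $s=\ell+a$ and $L=\mathbb Z^\ell\times\{0\}$. Choose $Q$ witnessing that $g$ is essential, and set

$$
X=\widetilde W/QL,\qquad X_0=\widetilde W_0/QL,\qquad X_1=\widetilde U/QL.
$$

The map $X\to(\mathbb R^\ell/Q\mathbb Z^\ell)\times\mathbb R^a$ is proper. Let $u\in H^\ell(X)$ and $\omega\in H_c^a(X)$ be the pullbacks of the generators of the two factors. Then $u\smile\omega$ is the pullback of the generator of $H_c^s(\mathbb R^s/QL)$. By (F2), summation over the fibers of $X\to\widetilde W/Q\mathbb Z^s$ sends it to the pullback of the top class of $\mathbb R^s/Q\mathbb Z^s$. That class is nonzero, so $u\smile\omega\ne0$.

The space $X_0$ is a finite cover of $\widehat W_0$, and $\omega|_{X_0}$ is the pullback of $c=0$. Hence $\omega$ has a finitely supported representative that vanishes on $X_0$.

If $u|_{X_1}=0$, then $u$ has a representative that vanishes on $X_1$. Every simplex of $X$ lies in $X_0$ or $X_1$, so the cup product of these representatives is zero. This is a contradiction. Therefore $u|_{X_1}\ne0$, which means that $H_\ell(\widetilde U/QL)\to H_\ell(\mathbb R^s/QL)$ is nonzero. ∎

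### B.2 Proof of Theorem 13

Take $\Gamma=\mathbb Z^s$. The simplicial chain complex $M=C_*(\widetilde U)$ is a bounded complex of finitely generated free $R$-modules, with augmentation $M_0\to\mathbb F$.

**Step 1: The obstruction class.** Let $M'$ be the truncated complex

$$
M_{\ell-1}/\partial M_\ell\longrightarrow M_{\ell-2}\longrightarrow\dots\longrightarrow M_0 .
$$

For $\ell=1$, it consists of $M_0/\partial M_1$ alone. Append the augmentation $M'_0\to\mathbb F$, and regard the result as a cochain complex $K$ in degrees $0,\dots,\ell$, with $K^\ell=\mathbb F$.

For a subgroup $\Lambda\subset\Gamma$, the inclusion of the last term of $K$ gives an exact sequence

$$
\mathbf H^0(\Lambda;M')\longrightarrow H^0(\Lambda;\mathbb F)\longrightarrow\mathbf H^\ell(\Lambda;K).
$$

Let $\alpha_\Lambda\in\mathbf H^\ell(\Lambda;K)$ be the image of $1$. These classes are compatible with restriction to subgroups. By exactness, $\alpha_\Lambda=0$ if and only if there is an augmentation-preserving equivariant chain map from a free $\mathbb F[\Lambda]$-resolution of $\mathbb F$ to $M'$.

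By Shapiro's Lemma, $\mathbf H^*(\Lambda;K)=\operatorname{Ext}_R^*(R/I_\Lambda,K)$. Together with (5), this gives

$$
\varinjlim_Q\mathbf H^\ell(Q\Lambda;K)=\mathbf H^\ell_{I_\Lambda}(K), \tag{6}
$$

compatibly with restriction.

**Step 2: Choice of the direction.** Let $\mathfrak p\subsetneq\mathfrak m$ be a prime ideal. The subgroup

$$
\Gamma_{\mathfrak p}=\{\gamma\in\Gamma\mid t^\gamma-1\in\mathfrak p\}
$$

has infinite index. Otherwise $R/\mathfrak p$ would be a finite integral domain, and $\mathfrak p$ would be maximal. Hence $\Gamma_{\mathfrak p}$ lies in a linear hyperplane of $\mathbb R^s$.

Put $A=K^0\oplus\dots\oplus K^\ell$. We choose $\gamma_1,\dots,\gamma_\ell$ in order, writing $f_i=t^{\gamma_i}-1$, so that:

1. $\gamma_1,\dots,\gamma_i$ are part of a basis of $\Gamma$;
2. $f_i$ lies in no associated prime $\mathfrak p\subsetneq\mathfrak m$ of $A/(f_1,\dots,f_{i-1})A$.

To choose $\gamma_i$, extend $\gamma_1,\dots,\gamma_{i-1}$ to a basis. Every lattice vector whose $i$-th coordinate in this basis equals $1$ satisfies the first condition. A finitely generated $R$-module has finitely many associated primes, so the second condition excludes only vectors in finitely many linear hyperplanes. These cannot contain all lattice vectors with $i$-th coordinate $1$. Thus $\gamma_i$ exists.

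Let $L$ be the direct summand generated by $\gamma_1,\dots,\gamma_\ell$, and let $J=I_L=(f_1,\dots,f_\ell)$.

**Step 3: Injectivity.** We claim that the natural map

$$
\mathbf H_{\mathfrak m}^\ell(K)\longrightarrow\mathbf H_J^\ell(K) \tag{7}
$$

is injective. This is the argument of Nagel and Schenzel (1994), applied to a complex. Localization at $\mathfrak m$ does not change the source of (7), so it suffices to prove the claim over the local ring $R_{\mathfrak m}$. We work over this ring for the rest of the step.

Let $\mathfrak p\subsetneq\mathfrak m$ be prime. By the second condition of Step 2, each $f_i$ acts injectively on $(A/(f_1,\dots,f_{i-1})A)_{\mathfrak p}$. By (F5)(1), $H_J^i(K^j)_{\mathfrak p}=0$ for all $i<\ell$ and all $j$. Since $K$ lies in nonnegative degrees, it follows that $\mathbf H_J^j(K)_{\mathfrak p}=0$ for $j<\ell$.

Thus, for $j<\ell$, the module $\mathbf H_J^j(K)$ is supported only at $\mathfrak m$, and each of its elements is annihilated by a power of $\mathfrak m$. By (F5)(2),

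$$
H_{\mathfrak m}^i(\mathbf H_J^j(K))=0\qquad(i>0,\ j<\ell).
$$

In total degree $\ell$, the only possibly nonzero term of the spectral sequence (F5)(3) is therefore $H_{\mathfrak m}^0(\mathbf H_J^\ell(K))$. Hence the edge map (7) is injective.

**Step 4: From a cycle to the skeleton.** Suppose that $U$ carries $L$. For some $\Lambda=QL$, the map $H_\ell(\widetilde U/\Lambda)\to H_\ell(\mathbb R^s/\Lambda)\cong\mathbb F$ is then surjective. Since $M$ is free over $\mathbb F[\Lambda]$ and $\mathbb R^s$ is contractible, this is the map

$$
\mathbf H_\ell(\Lambda;M)\longrightarrow H_\ell(\Lambda;\mathbb F)
$$

induced by the augmentation. By (F4), $\mathbf H^0(\Lambda;M)\to H^0(\Lambda;\mathbb F)$ is also surjective. The augmentation factors through $M'$, so $\alpha_{QL}=0$.

By (6), the class defined by $\alpha_\Gamma$ in $\mathbf H_{\mathfrak m}^\ell(K)$ lies in the kernel of (7). It is zero by Step 3. Using (6) again, we obtain $\alpha_{Q'\Gamma}=0$ for some $Q'$.

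The complex $E$ of Definition 11 is a free $\mathbb F[Q'\Gamma]$-resolution of $\mathbb F$. By Step 1, there is an augmentation-preserving $Q'\Gamma$-equivariant chain map $\chi:E\to M'$. Since $E_{\ell-1}$ is free, its component $E_{\ell-1}\to M_{\ell-1}/\partial M_\ell$ lifts to an equivariant map $\chi_{\ell-1}:E_{\ell-1}\to M_{\ell-1}$. The composite $\chi_{\ell-1}\partial$ takes $E_\ell$ into $\partial M_\ell$. Since $E_\ell$ is free, there is an equivariant $\chi_\ell:E_\ell\to M_\ell$ with $\partial\chi_\ell=\chi_{\ell-1}\partial$. These maps form the required lift $E_{\le\ell}\to M$. ∎
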